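# A Dichotomy for Learning Generalized Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Raskhodnikova and Yaroslavtsev learned submodular functions with range $\{0,\dots,k\}$ by writing them as pseudo-Boolean $2k$-DNFs. We study the same problem for every class of cost functions over a finite domain that is defined by an idempotent fractional polymorphism or generated by a finite valued constraint language.

We prove a dichotomy. If the class has an edge operation, then for every $f$ in the class, $\min(f,k)$ agrees with a DNF of width $O(k)$ wherever $f$ is finite, and it is learnable under arbitrary distributions in time $n^{O(k)}$. Otherwise, learning takes $\Omega(2^n/\sqrt n)$ examples and queries already for $k=1$. For finite-valued cores, the dividing line is the one that Thapper and Živný found between polynomial-time and NP-hard optimization.

On the positive side, functions with range $\{0,\dots,k\}$ can also be recovered exactly from membership queries alone, deterministically, in time $n^{O(k)}$. For fixed $k$, they are testable with a number of queries independent of $n$. A special case of our representation theorem answers a question of Haris and Palit.

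## 1 Introduction

We consider learning cost functions $f:D^n\to\mathbb N\cup\{\infty\}$, where $D$ is a fixed finite set and $\mathbb N=\{0,1,\dots\}$. We write $\operatorname{dom}f$ for the set of points where $f$ is finite. An operation $g:D^r\to D$ is applied to points of $D^n$ coordinate by coordinate. It is *idempotent* if $g(a,\dots,a)=a$ for all $a$.

**Definition 1.1 ($\omega$-convex functions).** Let $\omega$ be a probability distribution on idempotent $r$-ary operations. A function $f:D^n\to\mathbb R\cup\{\infty\}$ is *$\omega$-convex* if, for all $x^1,\dots,x^r\in\operatorname{dom}f$,
$$\mathbb E_{g\sim\omega}\,f(g(x^1,\dots,x^r))\le\frac1r\sum_{j=1}^r f(x^j).\tag{1}$$
The distribution $\omega$ is then called a *fractional polymorphism* of $f$. It *generates* all operations that can be composed from its support and the projections.

Many notions of discrete convexity have this form.

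1. The uniform distribution on $\{\wedge,\vee\}$ defines submodularity, on $\{0,1\}$ or on any finite lattice.
2. On $D=\{0,\dots,t\}$, let $a\sqcap b$ be $a$ if $a=b$, and $0$ otherwise. Let $a\sqcup b$ be $0$ if $a,b$ are distinct and nonzero, and $\max(a,b)$ otherwise. The uniform distribution on $\{\sqcap,\sqcup\}$ defines $t$-submodularity [HK12]. (The usual name is $k$-submodularity, but we reserve $k$ for the range.)
3. Skew bisubmodularity, submodularity on trees and, more generally, all tractable finite-valued constraint satisfaction problems are described by inequalities of this type [TZ16].

The minimization of sums of such functions is well understood. Our goal is to determine which classes of them can be learned.

**Definition 1.2 (Closed classes).** A *closed class* is a class of functions $D^n\to\mathbb N\cup\{\infty\}$, for all $n$, of one of two kinds.

- $\mathcal C(\omega)$ consists of all such functions that are $\omega$-convex.
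- Let $\Gamma$ be a *language*, that is, a finite set of functions on $D$ with values in $\mathbb Q\cup\{\infty\}$. Then $\langle\Gamma\rangle$ consists of all such functions of the form $\lambda_0+\min_y\sum_j\lambda_j\phi_j(x,y)$. Here $\lambda_0\in\mathbb Q$, $\lambda_j\in\mathbb Q_{\ge0}$ and $0\cdot\infty=\infty$. Each $\phi_j$ is either a member of $\Gamma$ applied to some of the variables, or a $\{0,\infty\}$-valued constraint that equates a variable with another variable or with a constant.

Throughout, $n\ge2$, $k\ge1$, and constants in $O(\cdot)$ may depend on the class. Learnability turns out to depend on the following notion from universal algebra [BIM+10].

**Definition 1.3 (Edge operation).** For $d\ge3$, a *$d$-edge operation* is an operation $e$ of arity $d+1$ that satisfies
$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$
and also $e(x,\dots,x,y,x,\dots,x)=x$ when the single $y$ is in any of the positions $4,\dots,d+1$. A closed class *has an edge operation* if some edge operation preserves the *zero set* $f^{-1}(0)$ of every $f$ in the class.

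For example, a $d$-ary *near-unanimity* operation is one that returns $x$ whenever all arguments but at most one equal $x$. It becomes a $d$-edge operation when a dummy first argument is added. The operation $x-y+z$ of an abelian group also yields an edge operation.

**Structural result.** A *subcube of codimension $w$* is a set $\{x\in D^n:x_I=z\}$ with $|I|=w$. A *pseudo-Boolean DNF of width $w$* over $D$ is an expression $\max_j a_j\mathbf 1[x\in Q_j]$, where the $a_j$ are nonnegative constants and the $Q_j$ are subcubes of codimension at most $w$.

**Theorem 1.1 (DNF representation).** *Suppose that $\omega$ generates a $d$-edge operation. For every $f\in\mathcal C(\omega)$ and every $k$, some pseudo-Boolean DNF of width $(d-1)k$, with constants in $\{0,\dots,k\}$, agrees with $\min(f,k)$ on $\operatorname{dom}f$.*

On any lattice, $(x\wedge y)\vee((y\wedge z)\vee(x\wedge z))$ is a ternary near-unanimity operation. So is the same expression in $\sqcap$ and $\sqcup$. Thus the width $2k$, proved in [RY13] for submodular set functions, holds on all finite lattices and for all $t$-submodular functions. Haris and Palit [HP26] obtained narrow DNFs for monotone $t$-submodular functions and asked about the non-monotone case.

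The function $\sum_{j\le k}x_{2j-1}(1-x_{2j})$ shows that $2k$ is optimal. The restriction to $\operatorname{dom}f$ is needed because $\operatorname{dom}f$ can be the solution set of a long linear equation.

**Learning.** A *membership query* returns the value of the target at a chosen point. An *equivalence query* submits a hypothesis and, unless it is correct, receives a point where it errs together with the correct value. A *PAC-learner* receives labeled examples from an unknown distribution. With probability $1-\delta$, it must output a hypothesis that errs with probability at most $\epsilon$ under that distribution.

**Theorem 1.2 (Dichotomy).** *Let $\mathcal C$ be a closed class.*

1. *If $\mathcal C$ has an edge operation, then $\{\min(f,k):f\in\mathcal C\}$ is exactly learnable from equivalence queries in time $n^{O(k)}$. It is PAC-learnable under arbitrary distributions in time $n^{O(k)}\operatorname{poly}(1/\epsilon,\log(1/\delta))$.*
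2. *Otherwise, PAC-learning $\{\min(f,1):f\in\mathcal C\}$ with $\epsilon=\delta=1/10$ requires $\Omega(2^n/\sqrt n)$ examples and membership queries in total.*

A truncation $\min(f,1)$ can hide a single zero anywhere in the domain, so membership queries cannot replace equivalence queries in Item 1. They can when $f$ itself has bounded range.

**Theorem 1.3 (Exact learning).** *Let $\mathcal C$ be a closed class with an edge operation. There is a deterministic algorithm that, given membership queries to $f\in\mathcal C$ with range $\{0,\dots,k\}$, outputs a pseudo-Boolean DNF equal to $f$, and a minimizer of $f$, in time $n^{O(k)}$.*

The exponent in both theorems has the right order. For every family $\mathcal H$ of $k$-element sets, $2\min(|S|,k)-\mathbf 1[S\in\mathcal H]$ is submodular with range $\{0,\dots,2k\}$. These functions carry $\binom nk$ independent bits (compare [FKV13]).

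A language is *finite-valued* if its members never take the value $\infty$. It is a *core* if, for each $a\in D$, some weighted sum of its members uses $a$ in every minimizer. The problem $\mathrm{VCSP}(\Gamma)$ is to minimize a given weighted sum of members of $\Gamma$. Its classification reduces to the case of cores [TZ16].

**Corollary 1.4 (Learning versus optimization).** *For every finite-valued core $\Gamma$, one of the following holds.*

1. *$\mathrm{VCSP}(\Gamma)$ is in P, and the algorithms of Theorems 1.2 and 1.3 apply to $\langle\Gamma\rangle$.*
2. *$\mathrm{VCSP}(\Gamma)$ is NP-hard, and the lower bound of Theorem 1.2 applies to $\langle\Gamma\rangle$. If $\Gamma$ contains all unary $\{0,1\}$-valued functions, the lower bound holds already for members of $\langle\Gamma\rangle$ with range $\{0,1\}$.*

When $\Gamma$ contains these unary functions, the tractable case is precisely submodularity with respect to a total order on $D$ [KZ13, KTZ15]. Among such classes, therefore, only the submodular ones are learnable. For other classes, our lower bound is claimed only for truncations.

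**Implications for testing.** A *tester* for a class has query access to a function. With probability at least $2/3$, it accepts members of the class and rejects functions that differ from every member on at least an $\epsilon$ fraction of $D^n$.

**Corollary 1.5.** *Fix $k$ and a closed class $\mathcal C$ with an edge operation. The class of functions in $\mathcal C$ with range $\{0,\dots,k\}$ has a tester that makes $\operatorname{poly}(1/\epsilon)$ queries, independently of $n$.*

### 1.1 Related work

**Structural results for submodular functions.** The $2k$-DNF of [RY13] is built from a decomposition due to Gupta et al. [GHRU11]. That construction also gives Theorem 1.3 for submodular set functions. Feldman, Kothari and Vondrák [FKV13] represent these functions by decision trees of rank $2k$. Oum and Sokołowski [OS26] encode all sets of small value of a symmetric integer-valued submodular function in polynomial size, using small certificates. Mizutani [Miz26] studies the lowest level sets of submodular set functions.

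**Learning and testing submodular functions.** Faster learners for the uniform distribution on $\{0,1\}^n$ appear in [FKV13, FV15]. Blais et al. [BOSY13] test bounded-range submodularity with a number of queries independent of $n$. For unrestricted range, Palit and Yoshida [PY26] prove a lower bound of $2^{\Omega(\sqrt n)}$. Haris and Palit [HP26] test $t$-submodularity in $\ell_p$ distance. In Hamming distance, they test monotone $t$-submodular functions of bounded range with a number of queries polynomial in $n$. For fixed range, Corollary 1.5 needs neither monotonicity nor any dependence on $n$.

**Learning constraint languages.** For relations, that is, $\{0,\infty\}$-valued functions, the dichotomy is due to Berman et al. [BIM+10] and Idziak et al. [IMM+10]. Chen and Valeriote [CV15] prove a computational counterpart. We use the algorithms of [IMM+10] as subroutines. They do not apply to the sets $\{x:f(x)\le k\}$ themselves, because these sets need not be preserved by the support of $\omega$. We are not aware of an earlier classification of learnability for valued constraints.

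**Techniques.** Lemma 2.3 adapts the analysis of critical relations by Kearnes and Szendrei [KS12]. The stationary distributions in Lemma 3.2 are in the spirit of [KTZ15, TZ16]. The passage from symmetric operations to near-unanimity in Section 4.3 resembles an argument of Dalmau, Krokhin and Manokaran [DKM18]. The main new steps are Lemmas 2.5 and 3.3.

## 2 Representing $\omega$-convex functions as pseudo-Boolean DNFs

This section contains the proof of Theorem 1.1. We first show that $d-1$ coordinates suffice to certify that a point of $\operatorname{dom}f$ is not a minimizer. The only possible obstacle is a hidden linear equation (Lemma 2.3), and an $\omega$-convex function cannot distinguish the values of such an equation (Lemma 2.4). The theorem follows by applying this fact $k$ times.

Until the end of Section 4.1, fix $\omega$ that generates a $d$-edge operation. Let $\mathbf A$ be the algebra on $D$ whose basic operations form the support of $\omega$. Its *term operations* are the operations generated by $\omega$. A *subuniverse* is a set closed under the basic operations, and $\operatorname{Sg}(X)$ is the smallest subuniverse containing $X$. By idempotence, subcubes and congruence classes are subuniverses. Inequality (1) also defines $\omega$-convexity on subuniverses of $\mathbf A^n$ and on their quotients.

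For $I\subseteq[n]$ and $z\in D^I$, let
$$f_I(z)=\min\{f(y):y_I=z\}.$$

**Proposition 2.1.** *Let $f$ be $\omega$-convex.*

1. *Both $\operatorname{dom}f$ and the set of minimizers of $f$ are subuniverses.*
2. *Restricting $f$ to a subuniverse, fixing variables and identifying variables preserve $\omega$-convexity.*
3. *If $\pi$ is a surjective homomorphism, then $z\mapsto\min\{f(x):\pi(x)=z\}$ is $\omega$-convex. In particular, so is $f_I$.*

*Proof.* Items 1 and 2 are immediate from (1). For Item 3, apply (1) to points that attain the minima for $z^1,\dots,z^r$. ∎

We use three known facts about edge operations. An algebra is *affine* if, for some abelian group structure on it, every basic operation is a group homomorphism plus a constant.

**Theorem 2.2.**

1. **[KS12]** *$\mathbf A$ has a term operation $P$ of arity $d+3$, called a $(1,d-1)$-parallelogram term, such that*
$$P(x,x,y;\,z,y,\dots,y)=y,\qquad P(y,x,x;\,y,\dots,y,z,y,\dots,y)=y.$$
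*In the second identity, $z$ is in any of the positions $2,\dots,d$ after the semicolon.*
2. **[BIM+10]** *The variety generated by $\mathbf A$ is congruence modular.*
3. **[FM87]** *In a congruence modular variety, the commutator of congruences distributes over joins and satisfies $[\alpha,\beta]\le\alpha\wedge\beta$. If $[1,1]\le\alpha$, where $1$ is the full congruence, then the quotient by $\alpha$ is affine.*

Write $a^{i\leftarrow b}$ for the point $a$ with coordinate $i$ replaced by $b$.

**Lemma 2.3.** *Let $a\in D^d$ and $b_1,\dots,b_d\in D$. Set $y^i=a^{i\leftarrow b_i}$ and $B_i=\operatorname{Sg}(a_i,b_i)$. If $a\notin\operatorname{Sg}(y^1,\dots,y^d)$, then $B_1$ has a congruence $\theta$ such that $(a_1,b_1)\notin\theta$ and $B_1/\theta$ is affine.*

*Proof.* Let $R$ be a maximal subuniverse of $B_1\times\dots\times B_d$ that contains all $y^i$ and omits $a$. Fix a coordinate $i$, and write points as $(c,u)$, where $c$ is the $i$th entry. We claim that
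$$(c,u),\ (c,u'),\ (c',u)\in R\quad\Longrightarrow\quad(c',u')\in R.\tag{2}$$

By symmetry, take $i=1$, and write $a=(a_1,\bar a)$. Suppose that (2) fails. By maximality, $a=\gamma((c',u'),s^1,\dots,s^m)$ for a term operation $\gamma$ and points $s^j\in R$. Replace the first argument of $\gamma$ by $(c,u')$, $(c,u)$ and $(c',u)$ in turn. Since $\gamma$ acts coordinatewise, this gives three points of $R$ of the form $(p,\bar a)$, $(p,q)$ and $(a_1,q)$. Hence $R$ contains
$$P\big((p,\bar a),(p,q),(a_1,q);\,y^1,\dots,y^d\big).$$
The first identity for $P$ shows that the first entry of this point is $a_1$. The second shows that its $j$th entry is $a_j$ for $j\ge2$. Thus $a\in R$, a contradiction, and (2) is proved.

Let $\theta_i$ consist of the pairs $(c,c')$ such that $(c,u),(c',u)\in R$ for some $u$. This is a symmetric subuniverse of $B_i^2$. It is reflexive because the $i$th projection of $R$ contains $a_i$ and $b_i$, and so equals $B_i$. By (2), replacing the $i$th entry of a point of $R$ by a $\theta_i$-related element gives a point of $R$. In particular, $\theta_i$ is transitive, so it is a congruence. Also $(a_i,b_i)\notin\theta_i$, since $y^i\in R$ and $a\notin R$.

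Let $E=\operatorname{Sg}(y^1,y^2,y^3)\subseteq R$. Its points agree with $a$ beyond the third coordinate. For $i\le3$, let $\alpha_i$ be the kernel of the natural surjection $E\to B_i/\theta_i$. These congruences have two properties.

- **$\alpha_2\wedge\alpha_3\le\alpha_1$.** Suppose that $s,s'\in E$ are related by $\alpha_2$ and $\alpha_3$. Replace $s_2$ by $s'_2$, and then $s_3$ by $s'_3$. The resulting point lies in $R$ and agrees with $s'$ outside the first coordinate. Hence $(s_1,s'_1)\in\theta_1$.
- **$\alpha_1\vee\alpha_2=\alpha_1\vee\alpha_3=1$.** We have $(y^2,y^3)\in\alpha_1$, $(y^1,y^3)\in\alpha_2$ and $(y^1,y^2)\in\alpha_3$. So each of the two joins has a class containing all three generators. That class is a subuniverse, and therefore equals $E$.

By Theorem 2.2,
$$[1,1]=[\alpha_1\vee\alpha_2,\ \alpha_1\vee\alpha_3]\le\alpha_1\vee(\alpha_2\wedge\alpha_3)=\alpha_1.$$
Therefore $B_1/\theta_1\cong E/\alpha_1$ is affine. ∎

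**Lemma 2.4.** *Let $M$ be an affine quotient of a subalgebra of $\mathbf A$. Every $\omega$-convex function $v:M\to\mathbb R$ is constant.*

*Proof.* By idempotence, each basic operation $g:M^r\to M$ is a surjective group homomorphism. It therefore maps a uniformly random tuple to a uniformly random element. So the two sides of (1) have the same mean over $M^r$, and (1) holds with equality everywhere.

Expand $v=\sum_\chi\hat v(\chi)\chi$ in the characters of $M$, and let $p_j:M^r\to M$ be the $j$th projection. The equality reads
$$\sum_\chi\hat v(\chi)\Big(\mathbb E_{g\sim\omega}\,\chi\circ g-\frac1r\sum_j\chi\circ p_j\Big)=0.$$
Each $\chi\circ g$ and each $\chi\circ p_j$ is a character of $M^r$ whose restriction to the diagonal is $\chi$. Distinct characters of $M^r$ are linearly independent, so the summands for different $\chi$ vanish separately.

Suppose that $\hat v(\chi)\ne0$. The weights $\omega(g)$ are positive, so for each basic operation $g$ there is a $j$ with $\chi(g(z))=\chi(z_j)$ for all $z$. By induction, the same holds for every term operation, including the edge operation. For each position $j$, one of the edge identities has $y$ in position $j$ and value $x$. Hence $\chi(x)=\chi(y)$ for all $x,y\in M$, and $\chi$ is trivial. ∎

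**Lemma 2.5 (Certificates of non-optimality).** *Let $f:D^n\to\mathbb R\cup\{\infty\}$ be $\omega$-convex, and let $x$ satisfy $\min f<f(x)<\infty$. Then $f_J(x_J)>\min f$ for some $J$ with $|J|\le d-1$.*

*Proof.* Let $\mu=\min f$, and take an inclusion-minimal $J$ with $f_J(x_J)>\mu$. Suppose that $|J|\ge d$. Fix all but $d$ variables of $f_J$ to their values in $x$. This gives an $\omega$-convex function $F\ge\mu$ on $D^d$ and a point $a$ with $\mu<F(a)<\infty$. By the minimality of $J$, for each $i$ there is an element $b_i$ with $F(a^{i\leftarrow b_i})=\mu$. Choose $b_1$ so that $B_1=\operatorname{Sg}(a_1,b_1)$ is as small as possible.

The minimizers of $F$ form a subuniverse that omits $a$. So Lemma 2.3 applies and provides a congruence $\theta$ of $B_1$. The function $u(z)=F(a^{1\leftarrow z})$ is $\omega$-convex. It is finite at $a_1$ and $b_1$, and hence on $B_1$. By Proposition 2.1(3) and Lemma 2.4, it has the same minimum on every $\theta$-class. That minimum is $\mu$.

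Thus the class of $a_1$ contains an element $b'$ with $u(b')=\mu$. This class is a subuniverse that omits $b_1$. Therefore $\operatorname{Sg}(a_1,b')\subsetneq B_1$, contrary to the choice of $b_1$. ∎

*Proof of Theorem 1.1.* Let $w=(d-1)k$, and consider the pseudo-Boolean DNF
$$h(x)=\max_{|I|\le w}\min(f_I(x_I),k).$$
Clearly $h\le\min(f,k)$. For the reverse inequality, fix $x\in\operatorname{dom}f$. For $j=0,\dots,\min(f(x),k)$, we construct a set $I_j$ with $|I_j|\le(d-1)j$ and $f_{I_j}(x_{I_j})\ge j$.

Start with $I_0=\emptyset$, and let $j<\min(f(x),k)$. If $f_{I_j}(x_{I_j})\ge j+1$, set $I_{j+1}=I_j$. Otherwise, fix the variables in $I_j$ to their values in $x$. The resulting function has minimum $j<f(x)$. By Lemma 2.5, fixing at most $d-1$ further variables to their values in $x$ raises the minimum. By integrality, it becomes at least $j+1$. Add these variables to obtain $I_{j+1}$. ∎

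## 3 Hitting sets for $\omega$-convex functions

To learn from membership queries, we must solve the following problem. We know that $f\le v$ on a subuniverse $T$, and we want a point of $T$ with $f<v$, if there is one. Such points may be exponentially rare. Our approach is to shrink $T$, keeping at least one of them, until $-f$ is also $\omega$-convex on $T$. Then Lemma 2.5 applies to $-f$.

A *constraint system* is a list of conditions $x_K\in R$, where each $R$ is an explicitly listed subuniverse of $\mathbf A^K$. Its solution set is a subuniverse of $\mathbf A^n$.

**Theorem 3.1 ([IMM+10]).** *For a fixed finite algebra $\mathbf A$ with an edge term operation:*

1. *The satisfiability of a constraint system can be decided in time polynomial in its size.*
2. *Subuniverses of $\mathbf A^n$ are exactly learnable from equivalence queries in time $\operatorname{poly}(n)$, with hypotheses that can be evaluated in polynomial time.*

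Conditions $x_i=a$ are allowed in a constraint system. So Item 1 also lets us find solutions, and compute the projection $T_L$ of the solution set $T$ onto any set $L$ of constantly many coordinates.

**Definition 3.1 (Flat subuniverse).** A subuniverse $S$ is *flat* if every $\omega$-convex function $S\to\mathbb R$ satisfies (1) with equality for all arguments.

**Lemma 3.2.** *Every nonempty subuniverse $S$ of a finite power of $\mathbf A$ contains a nonempty flat subuniverse $S^\circ$ with the following property. If $\phi:S\to\mathbb R$ is $\omega$-convex, $\phi\le v$ on $S$, and $\phi<v$ somewhere on $S$, then $\phi<v$ somewhere on $S^\circ$.*

*Proof.* Let $\upsilon$ be the uniform distribution on $S$. Let $\mathcal K$ be the set of distributions $\nu$ on $S$ such that $\mathbb E_\nu\phi\le\mathbb E_\upsilon\phi$ for all $\omega$-convex $\phi:S\to\mathbb R$. This set is nonempty, compact and convex.

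Map $\nu$ to the distribution of $g(z^1,\dots,z^r)$, where $g\sim\omega$ and the $z^j\sim\nu$ are independent. The map is continuous and, by (1), sends $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point $\nu\in\mathcal K$. Let $S^\circ$ be the support of $\nu$. Since $\nu$ is a fixed point, $S^\circ$ is a subuniverse.

For an $\omega$-convex function on $S^\circ$, the two sides of (1) have the same mean when the arguments are drawn independently from $\nu$. Every tuple from $S^\circ$ has positive probability, so $S^\circ$ is flat. Finally, a function $\phi$ as in the statement satisfies $\mathbb E_\nu\phi\le\mathbb E_\upsilon\phi<v$. ∎

Let $\ell=|D|^r$. There are only finitely many subuniverses of $\mathbf A,\dots,\mathbf A^\ell$. So the list of the flat ones, and the map $S\mapsto S^\circ$, can be built into the following algorithm.

> **Algorithm 1:** $\mathrm{HittingSet}(T)$.
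>
> **input:** A constraint system with a nonempty solution set $T\subseteq D^n$.
>
> **output:** A subset of $T$.
>
> 1. **while** $T_L$ is not flat for some $L\subseteq[n]$ with $1\le|L|\le\ell$ **do** add the condition $x_L\in(T_L)^\circ$ to the system.
> 2. For each subcube $Q$ of codimension at most $d-1$ that meets $T$, find a point of $T\cap Q$.
> 3. **return** the points found.

**Lemma 3.3.** *Algorithm 1 runs in time polynomial in $n$ and the size of its input. Let $f:D^n\to\mathbb R$ be $\omega$-convex, with $f\le v$ on $T$ and $f<v$ somewhere on $T$. Then $f<v$ at one of the returned points.*

*Proof.* Each iteration keeps $T$ nonempty and strictly shrinks one of the projections $T_L$. Hence there are at most $(n|D|+1)^\ell$ iterations, and Theorem 3.1 gives the time bound.

Each iteration also keeps a point with $f<v$. To see this, apply Lemma 3.2 to the function $z\mapsto\min\{f(y):y\in T,\ y_L=z\}$ on $T_L$. This function is $\omega$-convex by Proposition 2.1.

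Let $T'$ be the final solution set. We claim that $f$ satisfies (1) with equality for all $x^1,\dots,x^r\in T'$. Choose $L$ to contain one coordinate $i$ for each distinct column $(x_i^1,\dots,x_i^r)$, so that $|L|\le\ell$. Identify every variable of $f$ with the variable in $L$ that has the same column. The resulting function $\tilde f$ is $\omega$-convex on $D^L$, and it is finite because $f$ is. Since $T'_L$ is flat, $\tilde f$ satisfies (1) with equality at $x^1_L,\dots,x^r_L$. This is the claimed equality for $f$.

Consequently, the function that equals $-f$ on $T'$ and $\infty$ elsewhere is $\omega$-convex. If $f<v$ on all of $T'$, then any returned point will do. Otherwise, this function has minimum $-v$. Apply Lemma 2.5 to it, at a point $x\in T'$ with $f(x)<v$. We obtain a subcube $Q\ni x$ of codimension at most $d-1$ such that $f<v$ on all of $T'\cap Q$. The algorithm returns a point of this set. ∎

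## 4 Learning closed classes

We now prove Theorems 1.3 and 1.2, and then Corollary 1.4. The next proposition lets us apply the previous sections to any closed class with an edge operation. Its proof is a standard duality argument and is given in Appendix A.

**Proposition 4.1.** *If a closed class $\mathcal C$ has a $d$-edge operation, then $\mathcal C\subseteq\mathcal C(\omega)$ for some $\omega$ that generates this operation.*

### 4.1 Exact learning from membership queries

Let $w=(d-1)k$. The learner keeps the set $X$ of queried points. For $|I|\le2w$, it also keeps the table
$$m_I(z)=\min\{f(x):x\in X,\ x_I=z\},\qquad z\in D^I.$$
A point that attains this minimum is a *witness* for $m_I(z)$. Note that $m_I\ge f_I$. Also, for $I\subseteq K$, the table $m_I$ is obtained from $m_K$ by minimizing over the variables in $K\setminus I$. For $|I|\le w$, define
$$T(I,z)=\{y\in D^n:\ y_I=z,\text{ and } m_K(y_K)=m_I(z)\text{ for all }K\supseteq I\text{ with }|K\setminus I|\le w\}.$$

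> **Algorithm 2:** $\mathrm{ExactLearn}(f,k)$.
>
> **input:** Oracle access to an $\omega$-convex function $f:D^n\to\{0,\dots,k\}$.
>
> **output:** A pseudo-Boolean DNF of width $w$.
>
> 1. Query one point in every subcube of codimension at most $2w$, and compute the tables.
> 2. For all $|I|\le2w$, all $z^1,\dots,z^r\in D^I$ and all $g$ in the support of $\omega$, query $g(x^1,\dots,x^r)$, where $x^j$ is a witness for $m_I(z^j)$. Update the tables. If an entry decreased, repeat this step.
> 3. For all $|I|\le w$ and $z\in D^I$, query the points of $\mathrm{HittingSet}(T(I,z))$. Update the tables. If an entry decreased, go to Step 2.
> 4. **return** $h(x)=\max_{|J|\le w}m_J(x_J)$.

The tables are updated only after all the queries of a step have been made.

*Proof of Theorem 1.3.* We first check that the calls in Step 3 are legal. When this step is reached, the last execution of Step 2 changed no entry. So, with witnesses $x^j$ as in that step,
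$$\mathbb E_g\,m_I(g(z^1,\dots,z^r))\le\mathbb E_g\,f(g(x^1,\dots,x^r))\le\frac1r\sum_jf(x^j)=\frac1r\sum_jm_I(z^j).$$
Thus every table is $\omega$-convex. The set $\{u\in D^K:u_I=z,\ m_K(u)=m_I(z)\}$ is the set of minimizers of $m_K$ on a subcube, so it is a subuniverse. Therefore $T(I,z)$ is given by a constraint system of size $n^{O(k)}$. It is nonempty because it contains every witness for $m_I(z)$.

There are at most $(n|D|+1)^{2w}$ table entries, and each decreases at most $k$ times. Each execution of a step takes time $n^{O(k)}$. So the total time is $n^{O(k)}$.

It remains to show that $h=f$. The proof of Theorem 1.1 gives $f(x)=\max_{|J|\le w}f_J(x_J)$, so $h\ge f$. Suppose that $h(x)>f(x)$ for some $x$.

We find a set $I$ with $|I|\le w$ and $x\in T(I,x_I)$. Start with $I=\emptyset$, and maintain the invariant $|I|\le(d-1)\,m_I(x_I)$, which implies $|I|\le w$. If $x\notin T(I,x_I)$, then $m_K(x_K)>m_I(x_I)$ for some $K\supseteq I$ with $|K|\le2w$. Apply Lemma 2.5 to $m_K$ with the variables in $I$ fixed to $x_I$. This gives $J\subseteq K\setminus I$ with $|J|\le d-1$ and $m_{I\cup J}(x_{I\cup J})\ge m_I(x_I)+1$. Replace $I$ by $I\cup J$. The invariant is preserved, and the process ends after at most $k$ replacements.

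Let $T=T(I,x_I)$ and $v=m_I(x_I)$. For all $y\in T$ and $|J|\le w$, we have $m_J(y_J)\le m_{I\cup J}(y_{I\cup J})=v$. Hence $f\le h\le v$ on $T$, and $f(x)<h(x)\le v$. By Lemma 3.3, the last execution of Step 3 queried a point of $T$ with value below $v$. That query decreased $m_I(x_I)$, which contradicts termination.

Finally, $f=h\ge m_\emptyset$, so a witness for $m_\emptyset$ minimizes $f$. ∎

### 4.2 The dichotomy

Let $\operatorname{Pol}(\mathcal C)$ be the set of operations that preserve all zero sets of a closed class $\mathcal C$. The zero sets include equality and all singletons, so these operations are idempotent. The zero sets are also closed under conjunction (by adding functions) and existential quantification (by minimizing). By Geiger's theorem [Gei68], every nonempty relation preserved by $\operatorname{Pol}(\mathcal C)$ is therefore a zero set of $\mathcal C$. We combine this with the following result.

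**Theorem 4.2 ([MMM12, BIM+10]).** *If a finite idempotent algebra has no edge term operation, then it has subuniverses $\emptyset\ne C\subsetneq B$ such that $B^m\setminus(B\setminus C)^m$ is a subuniverse of its $m$th power for every $m\ge1$.*

*Proof of Theorem 1.2.* For Item 1, take $\omega$ from Proposition 4.1, and let $w=(d-1)k$ and $F=\min(f,k)$. The learner keeps numbers $m_J(z)$ for $|J|\le w$ and $z\in D^J$. They start at $k$ and always satisfy $m_J(z)\ge\min(f_J(z),k)$. It also runs the learner of Theorem 3.1(2) on the target $\operatorname{dom}f$. If the current hypothesis of that learner is the set $H$, our hypothesis is
$$h(x)=\begin{cases}\max_{|J|\le w}m_J(x_J)&\text{if }x\in H,\\ k&\text{otherwise.}\end{cases}$$
Let $x$ be a counterexample. There are two cases.

1. **$h(x)<F(x)$.** Then $x\in H$. If $x$ were in $\operatorname{dom}f$, the proof of Theorem 1.1 would give $h(x)\ge F(x)$. So $x\notin\operatorname{dom}f$, and we pass $x$ on as a counterexample to $H$.
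2. **$h(x)>F(x)$.** Then $F(x)=f(x)<k$, so $x\in\operatorname{dom}f$. If $x\notin H$, we pass $x$ on as a counterexample to $H$. Otherwise, some $m_J(x_J)$ exceeds $f(x)$, and we lower it to $f(x)$. This preserves the invariant.

Only $\operatorname{poly}(n)$ counterexamples are passed on, and entries are lowered at most $k(n|D|+1)^w$ times. This proves exact learnability. PAC-learnability follows by answering equivalence queries with random examples [Ang88].

For Item 2, apply Theorem 4.2 to the algebra $(D,\operatorname{Pol}(\mathcal C))$. Let $s=\lfloor n/2\rfloor$. Let $\mathcal F$ contain all $(s+1)$-subsets of $[n]$, and each $s$-subset independently with probability $1/2$. The relation
$$R=\{x\in B^n:\text{every }S\in\mathcal F\text{ contains some }i\text{ with }x_i\in C\}$$
is nonempty and is preserved by $\operatorname{Pol}(\mathcal C)$. So it is the zero set of some $f\in\mathcal C$, and $\min(f,1)$ is the indicator of its complement.

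For $x\in B^n$, let $Z(x)=\{i:x_i\notin C\}$. If $|Z(x)|<s$, then $x\in R$. If $|Z(x)|>s$, then $x\notin R$. If $|Z(x)|=s$, then $x\in R$ exactly when $Z(x)\notin\mathcal F$. Thus each example or query reveals at most one of the $N=\binom ns$ random bits.

Choose one point $x\in B^n$ with $Z(x)=S$ for each $s$-set $S$, and take the uniform distribution on these $N$ points. A learner that uses at most $N/4$ examples and queries has expected error at least $3/8$. The PAC guarantee would bound this by $\epsilon+\delta=1/5$. ∎

### 4.3 Finite-valued languages

Let $\Gamma_c$ consist of all functions obtained from members of $\Gamma$ by fixing some, possibly none, of the arguments. A function is *expressible* over $\Gamma_c$ if it is obtained from a nonnegatively weighted sum of members of $\Gamma_c$ by minimizing over some variables. After scaling and subtracting its minimum, such a function belongs to $\langle\Gamma\rangle$. Expressible functions inherit every inequality of the form (1) from $\Gamma_c$. An operation is *symmetric* if permuting its arguments does not change its value.

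**Theorem 4.3 ([TZ16, KTZ15, HKP14]).** *Let $\Gamma$ be a finite-valued core. For each $a\in D$, some unary function $u_a$ expressible over $\Gamma_c$ has the unique minimizer $a$. Moreover, one of the following holds.*

1. *$\mathrm{VCSP}(\Gamma)$ is in P. For every $m\ge2$, there is a distribution $\sigma_m$ on symmetric $m$-ary operations for which all members of $\Gamma_c$ satisfy (1).*
2. *$\mathrm{VCSP}(\Gamma)$ is NP-hard. For some $a\ne b$, the language $\Gamma_c$ expresses a unary function $u$ whose set of minimizers is $\{a,b\}$, and a binary function $\phi$ with $\phi(a,b)=\phi(b,a)<\phi(a,a)=\phi(b,b)$.*

*Proof of Corollary 1.4.* In the first case, normalize so that $u_a(a)=0$ and $1\le u_a(b)\le U$ for all $b\ne a$. Applying (1) to $u_a$ at $(a,\dots,a)$ shows that the operations in the support of $\sigma_m$ are idempotent. Hence they preserve the zero sets of $\langle\Gamma\rangle$. Applying (1) at $(a,\dots,a,b)$ gives
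$$\Pr_{g\sim\sigma_m}[g(a,\dots,a,b)\ne a]\le U/m.$$
For $m>U|D|^2$, a union bound yields an operation $g$ in the support with $g(a,\dots,a,b)=a$ for all $a,b$. Since $g$ is symmetric, it is a near-unanimity operation. So $\langle\Gamma\rangle$ has an edge operation.

In the second case, for large $\lambda$, the minimizers of
$$\phi(x,y)+\phi(y,z)+\phi(x,z)+\lambda\,(u(x)+u(y)+u(z))$$
form the not-all-equal relation on $\{a,b\}$. Every idempotent operation on $\{a,b\}$ that preserves this relation is a projection [Pos41]. So each operation in $\operatorname{Pol}(\langle\Gamma\rangle)$ acts on $\{a,b\}$ as a projection, and none of them is an edge operation.

Finally, suppose also that $\Gamma$ contains all unary $\{0,1\}$-valued functions. Then arbitrary rational unary functions may be added to any expression. Add to $\phi(x,y)$ a large penalty for $y\notin\{a,b\}$ and a small tie-breaking penalty for $y=b$. Each $x$ now has a unique optimal $y=\pi(x)\in\{a,b\}$, with $\pi(a)=b$ and $\pi(b)=a$. Subtract the optimal value, which is a unary function of $x$, and rescale. This gives $\psi\in\langle\Gamma\rangle$ whose zero set is the graph of $\pi$.

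Let $G:\{a,b\}^n\to\{a,b\}$ be arbitrary. Its graph is preserved by $\operatorname{Pol}(\langle\Gamma\rangle)$, so it is the zero set of some $\Psi\in\langle\Gamma\rangle$. Then
$$\min_{y,z}\Big(\sum_i\psi(x_i,y_i)+\Psi(y,z)+\mathbf 1[z=b]\Big)=\mathbf 1\big[G(\pi(x_1),\dots,\pi(x_n))=b\big]$$
is a member of $\langle\Gamma\rangle$ with range $\{0,1\}$. Each example or query reveals one value of $G$. Taking $G$ at random, and the uniform distribution on $\{a,b\}^n$, gives the lower bound as in Section 4.2. ∎

## A Proof of Proposition 4.1

Let $e$ be the edge operation, and let $m=d+1$ be its arity. Identify an $m$-ary operation with its table, a point of $D^{D^m}$. Applying $e$ to the tables of the $m$ projections gives the table of $e$. So every zero set that contains the projections contains $e$.

Suppose first that $\mathcal C=\mathcal C(\omega)$. The $m$-ary operations generated by $\omega$ form a subuniverse that contains the projections. The function that is $0$ on this subuniverse and $\infty$ elsewhere belongs to $\mathcal C$. Hence $\omega$ generates $e$.

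Now suppose that $\mathcal C=\langle\Gamma\rangle$. We follow the duality argument used in [TZ16]. Let $\mathcal G$ be the set of idempotent $m$-ary operations that preserve $\operatorname{dom}\phi$ for all $\phi\in\Gamma$. For $\phi\in\Gamma$ and $X=(x^1,\dots,x^m)\in(\operatorname{dom}\phi)^m$, let
$$\Delta_{\phi,X}(g)=\phi(g(x^1,\dots,x^m))-\frac1m\sum_j\phi(x^j).$$
For rational weights $\lambda_{\phi,X}\ge0$, let $F_\lambda(g)$ be $\sum_{\phi,X}\lambda_{\phi,X}\Delta_{\phi,X}(g)$ if $g$ is idempotent, and $\infty$ otherwise.

The function $F_\lambda$ has domain $\mathcal G$, and its average over the projections is $0$. If $F_\lambda\ge0$, then a positive multiple of it belongs to $\langle\Gamma\rangle$ and vanishes on all projections. In that case $F_\lambda(e)=0$. Taking $\lambda=0$ shows that $e\in\mathcal G$.

Consider the linear system
$$\omega\in\mathbb Q_{\ge0}^{\mathcal G},\qquad\omega(e)\ge1,\qquad\sum_{g\in\mathcal G}\omega(g)\Delta_{\phi,X}(g)\le0\quad\text{for all }\phi,X.$$
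If it were infeasible, Farkas' lemma would give $\lambda$ with $F_\lambda\ge0$ and $F_\lambda(e)>0$, which we have ruled out. Normalize a solution to a distribution $\omega$. Then $e$ is in its support, and all members of $\Gamma$ are $\omega$-convex.

Equality constraints and constant constraints are $\omega$-convex too. Nonnegative combinations, adding constants and minimization preserve $\omega$-convexity. Therefore $\langle\Gamma\rangle\subseteq\mathcal C(\omega)$. ∎

## B Proof of Corollary 1.5

We use the following special case of testing by implicit learning. Two functions are *$\tau$-close* if they differ on at most a $\tau$ fraction of $D^n$.

**Theorem B.1 ([DLM+07]).** *Let $\mathcal P$ be a class of functions from $D^n$ to a fixed finite set, closed under permuting variables. Suppose that, for every $\tau\in(0,1/2)$:*

- *each member of $\mathcal P$ is $\tau$-close to a member that depends on at most $j(\tau)$ variables;*
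- *at most $2^{b(\tau)}$ members depend only on the first $j(\tau)$ variables.*

*If $j(\tau)$ and $b(\tau)$ are polylogarithmic in $1/\tau$, independently of $n$, then $\mathcal P$ has a tester that makes $\operatorname{poly}(1/\epsilon)$ queries.*

*Proof of Corollary 1.5.* In this proof, hidden constants may depend on $k$. Let $\mathcal P$ be the class of functions in $\mathcal C$ with range $\{0,\dots,k\}$. It is closed under permuting variables, fixing variables and adding dummy variables. By Proposition 4.1 and Theorem 1.1, its members are pseudo-Boolean DNFs of width $w=(d-1)k$. So at most $(k+1)^{(j|D|+1)^w}$ of them depend only on the first $j$ variables.

It remains to bound $j(\tau)$. We use the sunflower argument for sparsifying DNFs (see [GMR13]). Let $f\in\mathcal P$ and $1\le v\le k$. The function $\mathbf 1[f\ge v]$ is a Boolean DNF whose terms are sets of at most $w$ conditions of the form $x_i=a$. If it has $s$ distinct terms and $s$ is large, the Erdős–Rado lemma gives a sunflower with $\Omega(s^{1/w})$ petals. Replace the terms of the sunflower by its core. This reduces the number of terms, and it changes the function only at points that satisfy no petal.

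Each variable occurs in at most $|D|$ petals. So we can select $\Omega(s^{1/w})$ petals on pairwise disjoint sets of variables. They are satisfied independently, each with probability at least $|D|^{-w}$. Hence the replacement changes at most an $\exp(-\Omega(s^{1/w}))$ fraction of the values.

Repeat until at most $s_0=O(\log^w(1/\tau))$ terms remain. For a suitable constant in $s_0$, the total error is at most $\sum_{s>s_0}\exp(-\Omega(s^{1/w}))\le\tau/(2k)$. Summing over $v$, we find that $f$ is $\tau/2$-close to a function $f'$ of $O(\log^w(1/\tau))$ variables.

Fix all other variables of $f$ to uniformly random values. The resulting function belongs to $\mathcal P$, and its expected distance from $f'$ is at most $\tau/2$. For some choice of the values, it is therefore $\tau$-close to $f$. Theorem B.1 now applies. ∎
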